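# The Cost of Two-Stage Estimation with Bivariate Interval Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clayton association parameter $\alpha$ of two interval censored event times is often estimated in two stages, margins first. We ask how much information this wastes, and whether another clinic visit always helps. We assume smooth margins and independent, separated visits in a compact interval. If both events are inspected at one common visit, the efficiency exceeds 97% for every $\alpha$ and every monitoring law. With two common visits having a positive Lipschitz density, and survival curves that cross transversally, the efficiency is of exact order $1/\alpha$ as $\alpha\to\infty$. Discarding the second visit then reduces the variance by a factor of order $\alpha$. With at most $k\ge2$ visits, the worst relative excess variance is $\min\{\alpha^4,\alpha^2,k\alpha\}$, up to absolute constants. These results concern the variance of the two-stage influence function. We show that it is the limiting variance of the spline-based estimator for common visits with finitely supported or suitably smooth laws.

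*Mathematics Subject Classification:* 62N02, 62G20, 62H05.

*Keywords and phrases:* case 2 interval censoring, Clayton copula, current status data, semiparametric efficiency, spline-based sieve estimator.

## 1. Introduction

An event time is interval censored when we learn only its position relative to some monitoring times. One monitoring time gives current status data, and two give case 2 data. Bivariate data arise when two events are followed in one patient, for example viral shedding in blood and in urine.

Under a copula model, one can estimate each margin separately and then maximize the likelihood over the association parameter alone. Genest et al. [5] and Shih and Louis [11] studied this method for complete and right censored data. With nonparametric maximum likelihood estimators (NPMLEs) of the margins, Wang and Ding [15] proved asymptotic normality for current status data, and Sun et al. [12] did so for case 2 data. Wu and Gao [16] accelerated the first stage with monotone splines. They proved consistency and reported numerical evidence of normality.

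For complete data, the two-stage estimator is efficient at independence and for the normal copula [9], but not in general [6]. Joint sieve likelihood methods are efficient under regularity conditions, both for complete data [3] and in interval censored regression models [13, 18]. A copula-free spline analysis is given in [17]. The work closest to our question is that of Joe [8]. For parametric margins, he examined two-stage efficiency at independence, at the Fréchet upper bound, and in numerical examples. We know of no earlier bound on the loss that is uniform over nonparametric margins and monitoring laws.

Wu and Gao [16] remark that case 2 data can be expected to give better estimates than current status data. This is true of the information bound, but an inefficient procedure can deteriorate when data are added [10]. We ask whether this happens to their estimator, and how far from the bound it can be.

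We obtain three answers, under the conditions of Section 3.

1. With one common visit, the two-stage variance is always within 2.7% of the bound.
2. With two common visits and strong dependence, the second visit can inflate the variance by an arbitrarily large factor. A fixed smooth monitoring law and fixed crossing survival curves suffice.
3. We determine the order of the worst loss simultaneously in $\alpha$ and in the number of visits.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Two-Stage Semiparametric Estimation

### 2.1. Model and likelihood

Let $T_1,T_2$ have continuous survival functions $S_1,S_2$. We assume that $X=S_1(T_1)$ and $Y=S_2(T_2)$ have joint distribution function
$$C(x,y)=(x^{-\alpha}+y^{-\alpha}-1)^{-1/\alpha},\qquad \alpha>0,$$
with density $c$. Each event is inspected at finitely many visits in $[L,R]$. The law of the visit times is the *design*. It is *shared* if the two events are inspected at the same times.

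The visits for $T_1$ give cut points $u_i=S_1(t_i)$ on the $X$-axis, and those for $T_2$ give cut points $v_j$ on the $Y$-axis. We observe the interval containing $X$ (the *row*) and the interval containing $Y$ (the *column*). Their product is the observed *cell*. Write $m_1(S_1)$, $m_2(S_2)$ and $\pi(\alpha,S_1,S_2)$ for the probabilities of the observed row, column and cell. Let $\mathbb P_n$ denote the average over $n$ independent subjects.

### 2.2. The spline-based estimator

Let $N_i$ be the normalized B-splines of a fixed order on $[L,R]$, with largest knot spacing $\Delta_n$. Following [16], $\hat S_r$ maximizes $\mathbb P_n\log m_r(S)$ over
$$S=\sum_i\beta_iN_i,\qquad 1\ge\beta_1\ge\beta_2\ge\dots\ge0 .$$
The NPMLE maximizes over all survival functions instead. In either case, $\hat\alpha$ maximizes $\mathbb P_n\log\pi(\cdot,\hat S_1,\hat S_2)$ over a compact subinterval of $(0,\infty)$ with the true value in its interior.

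## 3. Asymptotic Properties

The following conditions are assumed throughout.

**(C1)** On $[L,R]$, each $S_r$ takes values in $(0,1)$ and has a continuous, strictly negative derivative.

**(C2)** The visits are independent of $(T_1,T_2)$. Each event is inspected at least once and at most $k$ times, at times at least $\eta>0$ apart.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P)$. Let $\mu_r(G)$ be the expected number of visits for $T_r$ in a set $G$. For $h\in L_2(\mu_r)$, define the scores
$$s=\alpha\,\partial_\alpha\log\pi,\qquad B_rh=\partial_\epsilon\log m_r(S_r+\epsilon h)\big|_{\epsilon=0},\qquad A_1h=\partial_\epsilon\log\pi(\alpha,S_1+\epsilon h,S_2)\big|_{\epsilon=0},$$
and define $A_2$ likewise. Put $I=\|s\|^2$.

By (C1) and (C2), $\|B_rh\|$ is equivalent to the norm $\|h\|_{\mu_r}$ of $L_2(\mu_r)$. Hence there is a unique $h_r$ with
$$\langle B_rh_r,B_rh\rangle=\langle s,A_rh\rangle\qquad\text{for all }h. \tag{1}$$
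Given the visits, summing cell probabilities over a row or column shows that
$$E(s\mid\text{row})=E(s\mid\text{column})=E(A_1h\mid\text{column})=0,\qquad E(A_1h\mid\text{row})=B_1h, \tag{2}$$
and symmetrically for $A_2$. The two-stage influence function for $\log\alpha$ and its variance are
$$\varphi=\frac{s-B_1h_1-B_2h_2}{I},\qquad \sigma^2=\frac1I+\frac{\|B_1h_1+B_2h_2\|^2}{I^2}. \tag{3}$$

Call $\psi$ a *gradient* if it has mean zero given the visits, satisfies $\langle\psi,s\rangle=1$, and is orthogonal to every $A_rh$. The semiparametric variance bound $\sigma_*^2$ is the least variance of a gradient [1]. By (1) and (2), $\varphi$ is a gradient, so $1/I\le\sigma_*^2\le\sigma^2$. We study the *loss*
$$\Lambda=\sigma^2/\sigma_*^2-1 .$$

A shared design is called *regular* if it is of one of the following types.

**(R1)** The visit times take finitely many values.

**(R2)** There is one visit, whose density lies between two positive multiples of a concave function on $[L,R]$.

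**(R3)** There are two visits $(U,V)$, with a positive Lipschitz density on the closed triangle $\{L\le t,\ t+\eta\le t'\le R\}$, where $2\eta<R-L$.

Deleting the second visit from a design of type (R3) gives one of type (R2) on $[L,R-\eta]$.

**Theorem 1.** *Suppose the design is regular. If the first stage uses the NPMLE, or splines with $\Delta_n=o(n^{-1/4})$, then*
$$\sqrt n(\log\hat\alpha-\log\alpha)=\sqrt n\,\mathbb P_n\varphi+o_p(1)\to_d N(0,\sigma^2).$$

This covers about $n^{1/3}$ equally spaced knots, the number used in [16]. The NPMLE case is essentially that of [12, 15], and the proof uses the score equation method of [7]. The main results are the next three theorems.

For a single pair of cut points $(u,v)$, put
$$\zeta=1\{X\le u,Y\le v\}-\partial_uC(u,v)\,1\{X\le u\}-\partial_vC(u,v)\,1\{Y\le v\},$$
$$\kappa(u,v)=\operatorname{Var}(\zeta)\sum_{\text{four cells}}\frac1\pi,\qquad \kappa_\alpha=\sup_{0<u,v<1}\kappa(u,v).$$

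**Theorem 2 (one visit).** *Fix $\alpha>0$. Over all margins and all shared designs with one visit,*
$$\sup\Lambda=\frac{(\kappa_\alpha-1)^2}{4\kappa_\alpha},\qquad\text{where}\quad 1<\kappa_\alpha\le\log4 .$$
*Every such design has $\Lambda<0.027$ and $\sigma^2\le(\log4)/I$. At $\alpha=1$, the infimum of the efficiency $\sigma_*^2/\sigma^2$ is exactly $288/289$.*

We write $f\lesssim g$ when $f/g$ is bounded above, and $f\asymp g$ when also $g\lesssim f$.

**Theorem 3 (a second visit).** *Fix the margins and a design of type (R3). Suppose all zeros of $S_1-S_2$ in $[L,R]$ are simple, and at least one lies in $(L,R-\eta)$. Let $\sigma_\circ^2$ be the two-stage variance when the second visit is discarded. Then, as $\alpha\to\infty$,*
$$\sigma^2\asymp\alpha^3,\qquad \sigma_\circ^2\asymp\alpha^2,\qquad \sigma_*^2\asymp\alpha^2 .$$

**Remark 1.** Two Weibull margins with different shapes qualify whenever they cross in $(L,R-\eta)$. The mechanism is as follows. Near the crossing, the second stage is very sensitive to the error in $\hat S_1-\hat S_2$. With one visit, the two marginal errors there almost cancel. The second visit corrects the two margins in different ways and destroys the cancellation.

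**Theorem 4 (the worst design).** *For all margins and every design with at most $k$ visits per event, shared or not,*
$$\Lambda\le64\min\{\alpha^4,\alpha^2,k\alpha\}.$$
*Conversely, there is an absolute constant $c_0>0$ such that, for every $\alpha>0$ and $k\ge2$, some margins and some regular design with at most $k$ visits give*
$$\Lambda\ge c_0\min\{\alpha^4,\alpha^2,k\alpha\}.$$

**Remark 2.** The upper bound does not involve $\eta$, and in the lower bound $\eta$ may depend on the design. Since extra visits cannot increase $\sigma_*^2$, a second visit can multiply the two-stage variance by at most $1+128\alpha$. The inflation in Theorem 3 therefore has the largest possible order.

## 4. Discussion

For current status data with a common monitoring time, fitting the margins and the Clayton parameter jointly can gain almost nothing in first-order variance. Under weak dependence the same holds for every design, because the loss is $O(\alpha^4)$. For strongly dependent case 2 data, the two-stage estimator can be far from the bound, and even far worse than the same method applied to the first visit alone.

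In all these statements $n\to\infty$ is taken before $\alpha$ varies. The constants in Theorems 3 and 4 are not optimized, so we do not claim a large loss at the values near $1.7$ estimated in [16]. For designs that are not regular, our bounds apply to the variance (3), but we have not proved a limit theorem. We have located $\sup_\alpha\kappa_\alpha$ only between $9/8$ and $\log4$.

## Appendix

Put $\theta=1/\alpha$, and let a dot denote $\alpha\partial_\alpha$. At a point $(x,y)\in(0,1)^2$, define
$$p=(C/x)^\alpha,\quad q=(C/y)^\alpha,\quad z=C^\alpha=p+q-1,\quad H=z\log z-p\log p-q\log q .$$
The pair $(p,q)$ ranges over $\{p<1,\ q<1,\ p+q>1\}$. Differentiation gives
$$\partial_xC=p^{1+\theta},\qquad \partial_yC=q^{1+\theta},\qquad c=(1+\alpha)\frac{pqC}{xy},\qquad \dot C=\theta CH, \tag{4}$$
$$\frac{\dot c}{c}=\frac{\alpha}{1+\alpha}+\log(pq)+(2+\theta)H,\qquad x\,\partial_x\log c=(1+2\alpha)p-(1+\alpha). \tag{5}$$
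For smooth $f$,
$$f(1)-f(p)-f(q)+f(z)=\int_p^1\!\!\int_q^1f''(\xi+\omega-1)\,d\omega\,d\xi. \tag{6}$$
Taking $f(t)=t\log t$ shows that $H>0$, so $\dot C>0$ and $I>0$. We write $J=E(s^2\mid\text{visits})$.

### Proof of Theorem 1

We use the fact that bounded Lipschitz transformations of finitely many classes of uniformly bounded functions of uniformly bounded variation are Donsker ([14], Theorems 2.7.5 and 2.10.6). The index $r$ is dropped where possible.

*Step 1: a rate.* Let $S^\circ$ be the spline whose coefficients $\beta_i^\circ$ are the values of $S$ at the knot averages, so that $\|S^\circ-S\|_\infty\lesssim\Delta_n$. For the NPMLE take $S^\circ=S$ and $\Delta_n=0$. Write $m,m^\circ,\hat m$ for the marginal likelihoods at $S,S^\circ,\hat S$, and put $d=\|\hat S-S^\circ\|_\mu$.

Optimality gives $\mathbb P_n\{(m^\circ-\hat m)/\hat m\}\le0$, and hence
$$\mathbb P_n\frac{(\hat m-m^\circ)^2}{\hat m\,m^\circ}\le\mathbb P_n\frac{\hat m-m^\circ}{m^\circ}. \tag{7}$$
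Both $m$ and $m^\circ$ are bounded below. Also $P\{(\hat m-m^\circ)/m\}=0$ and $P(\hat m-m^\circ)^2\asymp d^2$. The left side of (7) is at least $\mathbb P_n(\hat m-m^\circ)^2$, so the Donsker property yields
$$d^2\lesssim\Delta_nd+O_p(n^{-1/2}).$$
Thus $d\to_p0$, and equicontinuity improves the last term to $o_p(n^{-1/2})$. It follows that $d^2$, its empirical version, and both sides of (7) are $o_p(n^{-1/2})$.

*Step 2: truncation.* Let $\tilde S$ be $\hat S$ truncated to $[S-\epsilon_0,S+\epsilon_0]$, where $\epsilon_0$ is so small that all interval probabilities stay bounded below. Call a subject bad if truncation changes either margin at one of its visits. By Step 1, the fraction of bad subjects is $o_p(n^{-1/2})$. Since $1/\hat m\lesssim1+(\hat m-m^\circ)^2/(\hat mm^\circ)$,
$$\mathbb P_n\{1_{\rm bad}(1/\hat m_1+1/\hat m_2)\}=o_p(n^{-1/2}). \tag{8}$$

Because $C\ge xy$, (4) and (5) give $c\ge(xy)^\alpha$ and $|\dot c/c|\lesssim1+|\log xy|$, uniformly on the parameter interval. A rectangle with sides $m_1,m_2$ therefore has probability $\pi\gtrsim(m_1m_2)^{1+\alpha}$. By Jensen's inequality and $E(XY)^{-1/4}\le2$, the conditional mean of $|\log XY|$ on it is at most $4\log(2/\pi)$. Hence $|s|\lesssim1/m_1+1/m_2$ at arbitrary margins. By (8), replacing $\hat S_r$ by $\tilde S_r$ changes $\mathbb P_ns$ by $o_p(n^{-1/2})$, uniformly on the parameter interval.

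*Step 3: the first-stage score equation.* We construct $\hat h_r$, uniformly bounded and of uniformly bounded variation, such that $\|\hat h_r-h_r\|_\mu=o_p(n^{-1/4})$ and the marginal log-likelihood has zero derivative at $\hat S_r$ in direction $\hat h_r$.

Under (R1), the sieve eventually interpolates all monotone values in $[0,1]$ at the support points. The fitted values are interior with probability tending to one, so $\hat h_r=h_r$ works.

In the other two cases $h_r$ is Lipschitz. Under (R2), equation (1) is solved pointwise by a smooth function of $(S_1(t),S_2(t))$. Under (R3), it has the form
$$w(t)h_r(t)=f(t)+\int_{|t'-t|\ge\eta}G(t,t')h_r(t')\,dt',$$
with $w,f,G$ Lipschitz and $w$ bounded below. An $L_2$ solution is therefore bounded, and then Lipschitz.

Choose a Lipschitz $\chi$ on $[0,1]$ with $\chi(0)=\chi(1)=0$ and $\chi\circ S=h_r$. For small $|\epsilon|$, the map $\beta\mapsto\beta+\epsilon\chi(\beta)$ is an increasing bijection of $[0,1]$. We may therefore take $\hat h_r=\chi\circ\hat S$ for the NPMLE, and $\hat h_r=\sum\chi(\hat\beta_i)N_i$ for splines.

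In both cases $\|\hat h_r-h_r\|_\mu\lesssim d+\Delta_n$. For splines this follows from
$$\sum_i(\hat\beta_i-\beta_i^\circ)^2\mu(\operatorname{supp}N_i)\lesssim d^2.$$
To see this inequality, consider the longest knot interval in $\operatorname{supp}N_i$. By the de Boor–Fix formula [4], the $i$th coefficient of a spline is bounded by a constant times its root mean square on the middle half of that interval. The density of $\mu$ is comparable to a concave function, so on that half it is comparable to its supremum over $\operatorname{supp}N_i$.

In the resulting score equation, replace $\hat S$ by $\tilde S$ using (8). Equicontinuity, a Taylor expansion and (1) give
$$\mathbb P_nB_rh_r=\langle B_rh_r,B_r(\tilde S_r-S_r)\rangle+o_p(n^{-1/2})=\langle s,A_r(\tilde S_r-S_r)\rangle+o_p(n^{-1/2}).$$

*Step 4: the second stage.* By Steps 1 and 2, the pseudo-log-likelihood ratio converges uniformly to minus the Kullback–Leibler divergence. Since $\dot C>0$, $\hat\alpha$ is consistent. Expanding its score equation gives
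$$0=\mathbb P_ns-\{I+o_p(1)\}\log(\hat\alpha/\alpha)-\sum_r\langle s,A_r(\tilde S_r-S_r)\rangle+o_p(n^{-1/2}).$$
Step 3 completes the proof. ∎

### Proof of Theorem 2

**Lemma 1.** *We have $1<\kappa(u,v)\le\log4$, and $\kappa(u,v)\to1$ as $(u,v)\to(1,1)$. Moreover $\kappa_1=9/8$, and $\kappa_\alpha-1\gtrsim\alpha^2$ on every bounded interval $(0,\alpha_1]$.*

*Proof.* Evaluate $C,p,q,z$ at $(u,v)$. Put
$$a=p^{1+\theta},\quad b=q^{1+\theta},\quad \bar a=1-a,\quad \bar b=1-b,\quad \lambda=\frac{\theta}{1+\theta}.$$
The four cell probabilities, divided by $C$, are
$$1,\qquad P_1=a^{-\lambda}-1,\qquad P_2=b^{-\lambda}-1,\qquad P_3=1-p^{-\theta}-q^{-\theta}+z^{-\theta}.$$
By (6) and $\xi+\omega-1\le\xi\omega$,
$$P_3\ge\theta(1+\theta)\int_p^1\!\!\int_q^1(\xi\omega)^{-\theta-2}\,d\omega\,d\xi=\frac{\lambda\bar a\bar b}{ab}.$$
The binomial series gives
$$P_1=\lambda\bar a\sum_{i\ge0}\bar a^{\,i}\prod_{j=1}^i\frac{\lambda+j}{1+j}\ge\frac{\lambda\bar a}{1-(1+\lambda)\bar a/2},$$
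and similarly for $P_2$. Adding these bounds,
$$\lambda\bar a\bar b\sum\frac C\pi\le\lambda\bar a\bar b+\bar a+\bar b-(1+\lambda)\bar a\bar b+ab=1. \tag{9}$$

Next, $au=pC$ and $bv=qC$, so $E\zeta=-Cz$ and
$$\operatorname{Var}(\zeta)/C=2\bar a\bar b-(1-p^{2+\theta}-q^{2+\theta}+z^{2+\theta}).$$
By (9) and (6),
$$\lambda\kappa\le\frac{\operatorname{Var}\zeta}{C\bar a\bar b}=2-\frac{2+\theta}{1+\theta}\,\frac{\iint(\xi+\omega-1)^\theta}{\iint(\xi\omega)^\theta}, \tag{10}$$
with integrals over $[p,1]\times[q,1]$. The right side tends to $\lambda$ as $p,q\to1$.

The ratio of integrals is the mean of $\{(\xi+\omega-1)/(\xi\omega)\}^\theta$ under the product weight $(\xi\omega)^\theta$. This function increases in $\xi$, so lowering $p$ to $1-q$ increases the right side of (10). When $p+q=1$, that side equals
$$2-g(p)-g(q),\qquad g(t)=\frac{1-t}{1-t^{1+\theta}}.$$

The function $g$ is convex. Indeed, $g''$ has the sign of
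$$g_1(t)=\theta-(2+\theta)t+(2+\theta)t^{1+\theta}-\theta t^{2+\theta},$$
and $g_1(1)=g_1'(1)=0$, while $g_1''\ge0$ on $(0,1)$. Therefore
$$\kappa\le\frac{2-2g(1/2)}{\lambda}=\frac{\int_{1/2}^1t^{-1}t^\theta\,dt}{\int_{1/2}^1t^\theta\,dt}\le2\int_{1/2}^1\frac{dt}t=\log4,$$
where the last inequality holds because $t^{-1}$ decreases and $t^\theta$ increases.

For the lower bound, note that in this table $J=\dot C^2\sum\pi^{-1}$ and $E(\zeta s)=\dot C$. Also $s$ is orthogonal to $1\{X\le u\}$. Bessel's inequality and $\sum\pi^{-1}\ge16$ give $\kappa\ge1+64\Gamma^2$, where
$$\Gamma=\operatorname{Cov}(\zeta,1\{X\le u\})=C\{(1-p)+p(z/p)^{1+\theta}-q^{1+\theta}\}.$$
Since $q=(1-p)+p(z/p)$, strict convexity gives $\Gamma>0$. For fixed $(u,v)$, the expansion $C=uv\{1+\alpha\log u\log v+O(\alpha^2)\}$ yields
$$\lim_{\alpha\to0}\Gamma/\alpha=uv\,|\log v|\,(1-u+u\log u)>0 .$$
By continuity, $\Gamma/\alpha$ is bounded below on $(0,\alpha_1]$.

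Finally, let $\alpha=1$, and put $\nu=(1-p)(1-q)$ and $e=2-p-q<1$. The formulas above become
$$\operatorname{Var}(\zeta)/C=\nu(e+2pq),\qquad \sum\frac C\pi=\frac1\nu\Big(1-\frac{pq}{p+q}\Big).$$
Hence
$$\kappa-1=\frac{\nu(e-2\nu)}{2-e}\le\nu(1-2\nu)\le\frac18,$$
and $1/8$ is approached as $p=q\downarrow1/2$. ∎

Now condition on the single visit time $t$. The centered functions of the cell form a three-dimensional space. The scores for $u$ and $v$ are linearly independent by (2), and both are orthogonal to $\zeta$ by its definition. Since the directions $h$ are arbitrary functions of $t$, the gradients are exactly the functions
$$w(t)(\zeta-E\zeta),\qquad E(w\dot C)=1 .$$

We have $\operatorname{Var}\zeta=\kappa\dot C^2/J$, so the least variance is $\sigma_*^2=1/E(J/\kappa)$. For $\varphi$, (2) gives $E(\varphi s\mid t)=J/I$, and hence $w=J/(I\dot C)$. Thus
$$\sigma^2=\frac{E(J\kappa)}{I^2}\le\frac{\log4}I,\qquad 1+\Lambda=E_J(\kappa)\,E_J(1/\kappa),$$
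where $E_J$ is expectation under the design weighted by $J/I$.

We use Kantorovich's argument, familiar from least squares [2]. Since $\kappa+\kappa_\alpha/\kappa\le1+\kappa_\alpha$, the product is at most $(1+\kappa_\alpha)^2/(4\kappa_\alpha)$.

To approach this value, take one point $(u,v)$ with $\kappa$ near $\kappa_\alpha$, and a coordinatewise larger point near $(1,1)$. Choose margins passing through these points at two times, and give the two times equal $E_J$-weight. This design is of type (R1). The numerical claims follow from Lemma 1. ∎

### Two lemmas for several visits

The first lemma bounds the difference between the joint and marginal scores. The use of Hardy's inequality for copula scores goes back to [1].

**Lemma 2.** *Let*
$$\rho=\min\Big\{\frac{4\alpha^2(1+\alpha)}{1+3\alpha},\ \frac{k(1+2\alpha)^2}{\alpha}\Big\}.$$
*For every design, $\|B_rh_r\|^2\le\rho I$ and $\Lambda\le4\min(\rho,\rho^2)$.*

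*Proof.* Put $D_r=A_r-B_r$. We first show that
$$\|D_rh\|^2\le\rho\|B_rh\|^2. \tag{11}$$
Take $r=1$ and condition on the visits. Regard $h$ as a function of the cut points, and interpolate it linearly with $h(0)=h(1)=0$. Then $B_1h=h'(X)$. The derivative of a cell probability is the integral of $\partial_x(hc)$ over the cell. Hence
$$D_1h=E\{h(X)\,\partial_x\log c(X,Y)\mid\text{cell}\}.$$

Given $X=x$, the variable $p^{1+\theta}=\partial_xC(x,Y)$ is uniform. By (5), $x\,\partial_x\log c$ therefore has mean zero and variance $\alpha^2(1+\alpha)/(1+3\alpha)$, and its range has length $1+2\alpha$. Let $w(x)$ be the variance, given $X=x$, of its conditional mean given the column. Jensen's inequality gives
$$E(D_1h)^2\le\int_0^1\frac{h(x)^2}{x^2}\,w(x)\,dx .$$
Hardy's inequality $\int h^2/x^2\le4\int h'^2$ now gives the first bound in $\rho$.

For the second, put $G_j(x)=\partial_xC(x,v_j)$. Two conditionally independent copies of $Y$ fall in different columns with probability at most $2\sum_jG_j(1-G_j)$. Thus
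$$w\le(1+2\alpha)^2\sum_jG_j(1-G_j).$$
With $p=p(x,v_j)$, we have $xG_j'=-(1+\alpha)G_j(1-p)$ and $1-G_j\le(1+\theta)(1-p)$. Therefore
$$\int_0^1G_j(1-G_j)\frac{dx}x\le-\theta\int_0^1G_j'\,dx\le\theta .$$
Together with $h(x)^2\le x\int h'^2$, this proves (11).

By (1) and (2), $\|B_rh_r\|^2=\langle s,D_rh_r\rangle$. Hence (11) gives $\|B_rh_r\|^2\le\rho I$ and $\|D_rh_r\|^2\le\rho^2I$.

The efficient gradient is the projection of $\varphi$ on the closed span of $s$ and all $A_rh$. So $\sigma^2-\sigma_*^2$ is the squared distance from $\varphi$ to that span. Comparing $\varphi$ with $s/I$ bounds it by $4\rho/I$. Comparing with $(s-A_1h_1-A_2h_2)/I$ bounds it by $4\rho^2/I$. Finally, $1/I\le\sigma_*^2$. ∎

For the next lemma fix $\epsilon\in(0,1/2)$, and let $2\le M\le\epsilon\alpha$. Call a grid *$M$-spaced* if its cut points lie in $[\epsilon,1-\epsilon]$ and those on the same axis are at least $M/\alpha$ apart. Put
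$$Z(x,y)=\alpha\log(y/x),\qquad \delta_{ij}=Z(u_i,v_j),\qquad \gamma_i=\sum_{\text{cells}}s\,\frac{\partial\pi}{\partial u_i}.$$
Thus $\langle s,A_1h\rangle=E\sum_i\gamma_ih(t_i)$.

**Lemma 3.** *The following hold for $M$-spaced grids, with constants depending only on $\epsilon$.*

*(a) $J\lesssim\alpha^{-1}\sum_{i,j}e^{-|\delta_{ij}|/2}$ and $|\gamma_i|\lesssim1$.*

*(b) If $M$ is large enough and $1\le\delta_{ij}\le2$, then $-\gamma_i\gtrsim1$. Moreover, at $(u_i,v_j)$, each of $\dot C$, $u_i-C$ and $v_j-C$ is of exact order $1/\alpha$.*

*Proof.* We have $p/q=e^Z$, $\max(p,q)>1/2$ and $C=\min(x,y)\max(p,q)^\theta$. From (4) and (5),
$$c\asymp\frac{\alpha e^{-|Z|}}{\max(x,y)},\qquad \Big|\frac{\dot c}c\Big|\lesssim1+|Z|,\qquad \dot C\lesssim\frac{e^{-|Z|/2}}\alpha,\qquad 0\le\min(x,y)-C\le\frac1\alpha. \tag{12}$$
The last bound shows that every cell satisfies
$$\pi\ge\operatorname{length}\{x:(x,x)\in\text{cell}\}-2/\alpha. \tag{13}$$
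Let $Q$ be a quadrant $\{x\le u,y>v\}$ with $Z(u,v)=d\ge0$, or its mirror image in the diagonal. Integration in the coordinates $\alpha\log x$, $\alpha\log y$ gives
$$E\{(1+|Z|)1_Q\}\lesssim\frac1\alpha\int_0^\infty t(1+d+t)e^{-d-t}\,dt\lesssim\frac{(1+d)e^{-d}}\alpha. \tag{14}$$

(a) Let $d$ be the minimum of $|Z|$ on the closure of a cell. It is attained at a point of $[\epsilon,1-\epsilon]^2$. The closed cell contains a square of side $1/\alpha$ through that point, so $\pi\gtrsim e^{-d}/\alpha$.

If $d>0$, then $d=|\delta_{ij}|$ at a corner of the cell, and (14) gives $|\dot\pi|\lesssim(1+d)e^{-d}/\alpha$. If $d=0$, then (12) gives $|\dot\pi|\lesssim\alpha^{-1}\sum e^{-|\delta_{ij}|/2}$, summed over the corners of the cell inside the unit square.

In both cases $|s|\lesssim1+d$. Summing $|s\dot\pi|$ over the cells gives the bound on $J$. Next,
$$\gamma_i=\int_0^1\{s(u_i-,y)-s(u_i+,y)\}\,c(u_i,y)\,dy. \tag{15}$$
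Here $|s|\lesssim1+|Z|$, and under $c(u_i,y)\,dy$ the density of $Z$ is $O(e^{-|Z|})$. Hence $|\gamma_i|\lesssim1$.

(b) Let $o(1)$ refer to $M\to\infty$, uniformly in the grid and in $\alpha\ge M/\epsilon$. At $(u,v)=(u_i,v_j)$ we have $z\le e^{-M}$. So $p+q=1+o(1)$, while $p/q\in[e,e^2]$. In particular, $H$ is bounded below. Also
$$\alpha(u-C)=-u\log p+o(1),\qquad \alpha(v-C)=-u\log q+o(1),\qquad \alpha\dot C=uH+o(1).$$
This proves the last assertion.

Consider the four cells meeting at $(u,v)$. The two lying along the diagonal have probability at least $(M-4)/\alpha$ by (13), so $s=o(1)$ on them.

The other two lie in $\{x\le u,y>v\}$ and $\{x>u,y\le v\}$. Each differs from its quadrant by a set covered by two quadrants on which $|Z|\ge M-2$. By (14), their scores are $H/\log p+o(1)$ and $H/\log q+o(1)$, respectively.

Columns not adjacent to $v$ contribute $o(1)$ to (15), and $P(Y\le v\mid X=u)=p+o(1)$. Therefore
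$$\gamma_i=H\Big(\frac q{\log p}-\frac p{\log q}\Big)+o(1)=-H\int_0^1(p^t-q^t)\,dt+o(1).$$
This is negative and bounded away from zero for large $M$. ∎

We also record a consequence of (13). Suppose a cut point $u$ of the $X$-axis is at distance at least $d$ from $0$, from $1$, and from all other cut points of both axes. If $\alpha\ge4/d$, the two cells meeting at $(u,u)$ each have probability at least $d/2$. They lie in the same column, so
$$E\{(B_1h_1+B_2h_2)^2\mid\text{visits}\}\ge\frac d4\,(\text{jump of }B_1h_1\text{ at }u)^2. \tag{16}$$

### Proof of Theorem 3

Constants may depend on the margins and the design. For a small fixed $\epsilon$ and large $\alpha$, every grid is $\epsilon\alpha$-spaced.

Each of the four variables $\log\{S_2(t')/S_1(t)\}$, with $t,t'\in\{U,V\}$, lies in $[-x,x]$ with probability $O(x)$. For $t=t'$ this holds because the zeros are simple. For $t\ne t'$ it follows from (C1) and the bounded joint density. Hence $Ee^{-|\delta_{ij}|/2}\lesssim1/\alpha$, and Lemma 3(a) gives
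$$I\lesssim\alpha^{-2}. \tag{17}$$

Let $t_0\in(L,R-\eta)$ be a crossing point. Let $G$ be the interval near $t_0$ on which $1\le\alpha\log(S_2/S_1)\le2$. Its length is of exact order $1/\alpha$.

When $U\in G$, the first visit alone has conditional information $\dot C^2\sum\pi^{-1}\gtrsim1/\alpha$, by Lemma 3(b). The total information in the first visit is thus $\gtrsim\alpha^{-2}$, and Theorem 2 gives $\sigma_\circ^2\lesssim\alpha^2$. A gradient for the reduced data is also a gradient for the full data. Consequently
$$\alpha^2\lesssim1/I\le\sigma_*^2\le\sigma_\circ^2\lesssim\alpha^2 .$$
Lemma 2 now gives $\sigma^2\lesssim\alpha^3$.

It remains to bound $\sigma^2$ from below. The density of $\mu_1$ is bounded above and below, so Lemma 2 and (17) give
$$\int_L^Rh_1^2\,dt\lesssim\rho I\lesssim1/\alpha. \tag{18}$$
Apply (1) with $h=1_G$. By Lemma 3(b), the bounded joint density and (18),
$$\frac1\alpha\lesssim|\langle s,A_11_G\rangle|=|\langle B_1h_1,B_11_G\rangle|\lesssim\int_G|h_1|+|G|\int_L^R|h_1|\lesssim\int_G|h_1|+\alpha^{-3/2}.$$
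For large $\alpha$, the Cauchy–Schwarz inequality therefore gives $\int_Gh_1^2\gtrsim1/\alpha$.

Fix a closed interval $W\subset(t_0+\eta,R]$ of positive length containing no zero of $S_1-S_2$. For $(U,V)=(t,t')\in G\times W$ and large $\alpha$, the cut point $S_1(t')$ stays a fixed distance from the other three. The jump of $B_1h_1$ there is
$$\frac{h_1(t)-h_1(t')S_1(t)/S_1(t')}{S_1(t)-S_1(t')}.$$
Integrating (16) over $G\times W$ and using (18),
$$\|B_1h_1+B_2h_2\|^2\gtrsim\int_Gh_1^2-O\Big(|G|\int_L^Rh_1^2\Big)\gtrsim\frac1\alpha .$$
By (3) and (17), $\sigma^2\gtrsim\alpha^3$. ∎

### Proof of Theorem 4

Always $\rho\le4\alpha^2$, and $\rho\le9k\alpha$ when $\alpha\ge1$. Lemma 2 gives the upper bound.

On any bounded range $0<\alpha\le\alpha_1$, Lemma 1 and the two-point designs in the proof of Theorem 2 give $\Lambda\gtrsim\alpha^4$. For large $\alpha$, one fixed example from Theorem 3 gives $\Lambda\gtrsim\alpha$, which settles any bounded range of $k\ge2$. It remains to obtain $\Lambda\gtrsim\alpha\min(k,\alpha)$ when both $k$ and $\alpha$ exceed an absolute constant.

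*The design.* Take $\epsilon=1/8$, and fix $M$ as in Lemma 3(b). Put $N=\min\{k-1,\lfloor\alpha/(4M)\rfloor\}$ and
$$(u_0,v_0)=(1/8,1/4),\qquad u_j=\frac13+\frac{jM}\alpha,\quad v_j=u_je^{1/\alpha}\quad(1\le j\le N).$$
Choose times $t_0>t_1>\dots>t_N$ and margins satisfying (C1) with $S_1(t_j)=u_j$ and $S_2(t_j)=v_j$. With probability $1/2$ a subject is seen at all these times, and otherwise only at $t_0$. This design is regular, and both grids are $M$-spaced.

*The two-stage variance.* For each $i$, the numbers $\delta_{ij}$ are at least $M$ apart. Lemma 3(a) therefore gives $I\lesssim N/\alpha$.

Let $g=\min(S_1,u_0)-u_0S_1$. For every subject $B_1g=1\{X\le u_0\}-u_0$, and so $\langle B_1h_1,B_1g\rangle=h_1(t_0)$. The values $g(t_j)$ are positive and bounded below. By (1) and Lemma 3,
$$-h_1(t_0)=-\langle s,A_1g\rangle\gtrsim N$$
once $N$ is large enough to absorb the bounded terms from $t_0$.

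For subjects seen only at $t_0$, the jump of $B_1h_1$ has size $|h_1(t_0)|/\{u_0(1-u_0)\}$. Thus (16) and (3) give
$$\sigma^2\gtrsim N^2/I^2\gtrsim\alpha^2 .$$

*The variance bound.* Let $\zeta_j$ be $\zeta$ at $(u_j,v_j)$. Define $\psi=\sum_{j=1}^N(\zeta_j-E\zeta_j)$ for subjects seen at all times, and $\psi=0$ for the others. Then $\psi$ is orthogonal to every $A_rh$, and Lemma 3(b) gives
$$\langle\psi,s\rangle=\tfrac12\sum_{j=1}^N\dot C(u_j,v_j)\gtrsim N/\alpha .$$

Let $Q_j^-=\{X\le u_j,Y>v_j\}$ and $Q_j^+=\{X>u_j,Y\le v_j\}$. On these sets $|\zeta_j|\le1$. Elsewhere
$$|\zeta_j|\le|1-p^{1+\theta}-q^{1+\theta}|\le z+2\theta\lesssim1/\alpha .$$
For either sign, (14) and Lemma 3(b) give $P(Q_i^\pm\cap Q_j^\pm)\lesssim\alpha^{-1}e^{-M|i-j|/2}$. Hence
$$\|\psi\|^2\lesssim N^2/\alpha^2+N/\alpha\lesssim N/\alpha .$$
Since $\psi/\langle\psi,s\rangle$ is a gradient, $\sigma_*^2\lesssim\alpha/N$.

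Combining the two bounds gives $1+\Lambda\gtrsim\alpha N\asymp\alpha\min(k,\alpha)$. As $\alpha$ is large, the same lower bound holds for $\Lambda$. ∎
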